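## OPTIMAL COMPLEXITY EXPONENT FOR SPLIT VARIATIONAL INEQUALITIES WITH MULTIPLE NOISY OUTPUTS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study consistent split variational inequalities with multiple output sets and monotone Lipschitz operators, some of which can be evaluated only with fresh zero-mean noise of bounded variance. The constraint sets, the nonzero transfer operators $T_i:H\to H_i$ and a bound on the norm of a solution are known, and only noisy evaluations are counted. We prove that the worst-case number of evaluations needed to make every natural residual at most $\varepsilon$ is $\varepsilon^{-4(k+1)/(k+2)+o(1)}$. Here $k$ is the largest value of $\min\{\operatorname{rank}T_i,\dim H_i-1\}$ over the noisy operators, and the exponent is $4$ if $k=\infty$. The lower bound holds for all randomized methods, already for gradients of convex functions and Gaussian noise. In particular, if two smooth convex functions on $\mathbb R^d$ have a common minimizer, then making both gradients small takes $\varepsilon^{-4d/(d+1)}$ noisy evaluations in the worst case, up to logarithmic factors. For one function the exponent is known to be $2$ in every dimension.

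**KEYWORDS:** Hilbert space; Monotone operator; Split variational inequality; Stochastic oracle; Oracle complexity

## 1. Introduction

Split problems ask for a point whose images under given linear operators solve given subproblems. They originate in the split feasibility problem (SFP) of Censor and Elfving [1]. Censor, Gibali and Reich [2] took variational inequalities as the subproblems, and Reich et al. [3] allowed several output sets.

Recently, Hoang, Nguyen and Nguyen [4] proved the strong convergence of an inertial hybrid projection algorithm for the split variational inequality problem with multiple output sets (SVI-MOS). Their motivation is signal recovery from several sensors, but their algorithm uses exact operator values. Since sensors are noisy, we ask how many noisy measurements the problem requires, and which features of the sensors decide this number.

We work under the following assumptions, where $N\ge1$ and $i$ ranges over $\mathcal J:=\{0,1,\dots,N\}$.

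- (C1) $C_i$ is a nonempty, closed and convex subset of a separable real Hilbert space $H_i$, and $H:=H_0$.
- (C2) $A_i:H_i\to H_i$ is monotone and $1$-Lipschitz.
- (C3) $T_i:H\to H_i$ is a nonzero bounded linear operator, $T_0=I$, and $\tau:=\max_i\|T_i\|$.
- (C4) The set $\Delta:=\bigcap_iT_i^{-1}(\Delta_{A_i})$ contains a point $x_*$ with $\|x_*\|\le R$, where
$$\Delta_{A_i}=\{y\in C_i:\langle A_i(y),z-y\rangle\ge0,\ \forall z\in C_i\}.$$

The inverse strongly monotone operators of [4] satisfy (C2) after a scaling that leaves $\Delta$ unchanged. We measure accuracy by the natural residual, as in the convergence proof of [4]:
$$\operatorname{Res}(x)=\max_{i\in\mathcal J}\|T_ix-P_{C_i}(T_ix-A_i(T_ix))\|.$$
Fix a nonempty set $\mathcal S\subset\mathcal J$ of noisy indices and a noise level $\sigma>0$. The observation model is as follows.

- (O1) A method knows $R$, $\sigma$, all $C_i$ and $T_i$, and the operators $A_i$ with $i\notin\mathcal S$.
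- (O2) A query $(i,y)$, with $i\in\mathcal S$ and $y\in H_i$, returns $A_i(y)+\xi$. Conditionally on the query and the past, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|^2\le\sigma^2$.

Methods may be adaptive and randomized, and arithmetic work is not counted. For fixed $(T_i)$, $\mathcal S$, $R$ and $\sigma$, let $n(\varepsilon)$ be the least $n$ with the following property: some method making at most $n$ queries returns $\hat x$ with $\mathbb P(\operatorname{Res}(\hat x)\le\varepsilon)\ge3/4$, for all admissible sets, operators and noise.

For one operator, this question has been studied in depth. Following Allen-Zhu [5], Foster et al. [6] showed that the gradient of a smooth convex function can be made small with $\varepsilon^{-2}$ queries, up to logarithmic factors and in every dimension. Chen and Luo [7] obtained the same exponent for convex–concave functions. For recent work on stochastic variational inequalities and inclusions, see [8], [9]. These results do not settle the split problem, because a sum of residuals can be small while its terms are not. A minibatch method in the style of [10], [11] gives $n(\varepsilon)=O(\varepsilon^{-4})$. We know of no earlier result that locates the exponent between $2$ and $4$.

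The answer is determined by the number
$$k:=\max_{i\in\mathcal S}\min\{\operatorname{rank}T_i,\ \dim H_i-1\}\in\{0,1,\dots,\infty\}.$$
For $k=\infty$, exponents involving $k$ are understood as limits. Under (C1)–(C4) and (O1)–(O2), our contributions are the following.

1. For small $\varepsilon$, we prove that $(\sigma/\varepsilon)^2(\tau R/\varepsilon)^{2k/(k+2)}$ queries suffice, up to a fixed power of $(N+1)\log(\tau R/\varepsilon)$. There is no other dependence on the dimensions (Theorem 3.1).
2. We prove a lower bound with the same exponent for every fixed family of transfer operators (Theorem 3.2). Hence $n(\varepsilon)=\varepsilon^{-4(k+1)/(k+2)+o(1)}$, and the possible exponents are $2,\frac83,3,\frac{16}5,\dots$ and $4$ (Theorem 3.3).
3. We deduce the exponent $4d/(d+1)$ for two smooth convex functions on $\mathbb R^d$ with a common minimizer (Corollary 3.4). We also treat the three special models discussed in [4] (Remarks 3.5 and 3.6).

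Several of our tools are classical. Shallow ellipsoid cuts and the median device come from [12], [13], and ellipsoid methods with noisy data appear in [14]. Hiding a small target in one of many places is the usual lower-bound technique for continuum-armed bandits [15]. The new points are that such a target can be hidden in a consistent convex problem, and that monotonicity limits how small it can be.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$ and $N_C$ for its normal cone. Thus $u=P_C(y)$ if and only if $y-u\in N_C(u)$. An operator $G$ is $1$-inverse strongly monotone if $\langle G(y)-G(z),y-z\rangle\ge\|G(y)-G(z)\|^2$ for all $y,z$. Such an operator is monotone and $1$-Lipschitz.

Let $A$ and $C$ be as in (C1)–(C2). For each $y$, the map $u\mapsto P_C(y-\frac12A(u))$ is a $\frac12$-contraction. Its fixed point $J(y)$ is the value at $y$ of the resolvent of $\frac12A+N_C$. Put $G=I-J$.

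**Lemma 2.1.** *The operator $G$ is $1$-inverse strongly monotone, its zero set is $\Delta_A$, and $\|y-P_C(y-A(y))\|\le3\|G(y)\|$ for all $y$.*

*Proof.* We have $G(y)\in(\frac12A+N_C)(J(y))$. Monotonicity gives $\langle G(y)-G(z),J(y)-J(z)\rangle\ge0$, which is the first assertion. The second follows from the definition of $J$. For $u=J(y)$, we have $2G(y)-A(u)\in N_C(u)$, so $u=P_C(y+G(y)-A(u))$. Hence $\|u-P_C(y-A(y))\|\le2\|G(y)\|$, and the third assertion follows. $\square$

**Lemma 2.2.** *If $G$ is $1$-inverse strongly monotone and $G(y_*)=0$, then*
$$\|G(y_*+t(y-y_*))\|^2\le t\langle G(y),y-y_*\rangle\quad\text{for all }y\text{ and all }t\in[0,1].$$

*Proof.* For $y_t=y_*+t(y-y_*)$, we have $\|G(y_t)\|^2\le t\langle G(y_t),y-y_*\rangle$. By monotonicity, $\langle G(y_t),y-y_*\rangle$ is nondecreasing in $t$. $\square$

**Lemma 2.3.** (cf. [13, Chapter 3]) *Let $U$ be the closed unit ball of $\mathbb R^d$, let $E=c+BU$ with $B$ invertible, and let $a\ne0$. The set*
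$$\{y\in E:\langle a,y-c\rangle\le\|B^*a\|/(2d)\}$$
*lies in an explicit ellipsoid $E'$ with $\operatorname{vol}E'\le\exp(-1/(24d))\operatorname{vol}E$ and $\operatorname{diam}E'\le2\operatorname{diam}E$.*

*Proof.* In suitable affine coordinates, the set is $\{y\in U:y_1\le\beta\}$ with $\beta=1/(2d)$. Put $\lambda=1/(3d)$ and
$$E'=\{y:\|y\|^2+\lambda(y_1+1)(y_1-\beta)\le1\}.$$
This ellipsoid contains the set. Its semiaxes are $r/\sqrt{1+\lambda},r,\dots,r$, where $r^2\le1+\lambda\beta+\lambda^2/4$. Thus it lies in a translate of $2U$. Twice the logarithm of the volume ratio is at most $d\lambda\beta+d\lambda^2/4-\lambda+\lambda^2/2\le-1/(12d)$. $\square$

**Lemma 2.4.** *Suppose that $A$ is observed as in (O2) and that a bound $b\ge\|G(y)\|$ is known. Let $0<\delta\le\min\{\sigma,b\}$, $0<\beta\le\frac12$ and $j=\lceil\log_2(2b/\delta)\rceil$. Then $O(j(\sigma/\delta)^2\log(j/\beta))$ queries give an estimate of $G(y)$ whose error is at most $\delta$ with conditional probability at least $1-\beta$.*

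*Proof.* By Chebyshev's inequality, the mean of $\lceil144\sigma^2/\delta^2\rceil$ answers at $u$ is within $\delta/6$ of $A(u)$ with conditional probability at least $3/4$. Take $\lceil8\log(j/\beta)\rceil$ such means. By the Azuma–Hoeffding inequality, more than half of them are this accurate, except with probability $\beta/j$. In that case some mean lies within $\delta/3$ of more than half of the means, and any such mean $\hat A(u)$ is within $\delta/2$ of $A(u)$.

Set $u_0=y$ and $u_{l+1}=P_C(y-\frac12\hat A(u_l))$. With probability at least $1-\beta$,
$$\|u_{l+1}-J(y)\|\le\tfrac12\|u_l-J(y)\|+\delta/4\quad\text{for all }l<j.$$
Then $y-u_j$ is the required estimate. $\square$

The next lemma explains the term $\dim H_i-1$ in the definition of $k$.

**Lemma 2.5.** *Let $G$ be monotone on a Hilbert space $H'$. Let $u_1,\dots,u_r$ be orthonormal, let $h_1,\dots,h_r>0$ and $q\in\mathbb N$, and put*
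$$\Gamma=\Big\{y_0+\sum_{j=1}^rm_jh_ju_j:\ m_j\in\mathbb Z,\ |m_j|\le q\Big\},\qquad k'=\min\{r,\dim H'-1\}.$$
*With at most $2r\lceil\log_2(2q+2)\rceil(2q+1)^{k'}$ estimates of $G$ of accuracy $\zeta$, one can accept or reject every $y\in\Gamma$ so that*
$$\|G(y)\|\le\zeta\ \Longrightarrow\ y\text{ is accepted}\ \Longrightarrow\ \|G(y)\|\le3r\zeta.$$

*Proof.* If $k'=r$, estimate $G$ at every point, and accept the point when the estimate has norm at most $2\zeta$.

Otherwise $k'=r-1$ and $(u_j)$ is a basis of $H'$. On each grid line parallel to $u_j$, the function $\phi=\langle G,u_j\rangle$ is nondecreasing. Apply bisection to the test "the estimate of $\phi$ exceeds $2\zeta$", with a fictitious negative result before the first point and a positive one after the last. This yields a negative result immediately followed by a positive one. We have $\phi\le3\zeta$ at all points up to the former, and $\phi>\zeta$ at all points from the latter on. Reject the second group.

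Treat the threshold $-2\zeta$ symmetrically, do this on all $r(2q+1)^{r-1}$ lines, and accept the points that are never rejected. A rejected point has $\|G\|>\zeta$. At an accepted point, all $r$ coordinates of $G$ lie in $[-3\zeta,3\zeta]$. $\square$

**Lemma 2.6.** (chain rule and Pinsker's inequality; see [17, Chapters 14 and 15]) *Let $A$ and $A'$ take values in a finite-dimensional space $W$. Run one method, with queries $y_1,\dots,y_n$, against each of them, using independent $\mathcal N(0,v^2I_W)$ noise. The laws $\mathbb P$ and $\mathbb P'$ of the two runs satisfy*
$$\operatorname{KL}(\mathbb P\|\mathbb P')=\frac1{2v^2}\,\mathbb E_{\mathbb P}\sum_{l=1}^n\|A(y_l)-A'(y_l)\|^2,$$
*and $|\mathbb P(\mathcal E)-\mathbb P'(\mathcal E)|\le\sqrt{\operatorname{KL}(\mathbb P\|\mathbb P')/2}$ for every event $\mathcal E$.*

## 3. Main results

Conditions (C1)–(C4) and (O1)–(O2) are in force throughout this section. For the upper bound, let $0<\varepsilon\le\min\{\sigma,\tau R/3\}$ and put
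$$\Lambda=(N+1)\log(\tau R/\varepsilon)\ge2,\qquad L=3\tau R\sqrt{N+1}.$$
We write $a\lesssim b$ if $a\le\Lambda^{c}\,b$ for an absolute constant $c$.

When $k<\infty$, put
$$Y=\bigoplus_{i\in\mathcal S}\operatorname{ran}T_i,\qquad d=\dim Y,\qquad Q=(L/\varepsilon)^{2/(k+2)}.$$
Then $|\mathcal S|\le d\le(N+1)(k+1)$. Let $U$ be the closed unit ball of $Y$, let $e_1,\dots,e_d$ be an orthonormal basis, and let $\pi_i$ be the projection onto the $i$th summand. Set $\mathbf Tx=(T_ix)_{i\in\mathcal S}$ and $y_*=\mathbf Tx_*$.

Let $G_i$ be the operator of Lemma 2.1 for $(A_i,C_i)$. The operator $G(y)=(G_i(y_i))_{i\in\mathcal S}$ is $1$-inverse strongly monotone on $\bigoplus_{i\in\mathcal S}H_i$ and vanishes at $y_*$. The set
$$X=\{x\in H:\|x\|\le R,\ T_ix\in\Delta_{A_i}\text{ for all }i\notin\mathcal S\}$$
is known, bounded, closed and convex, and it contains $x_*$. Hence $\mathbf T(X)$ is a known compact convex subset of $Y$.

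The following algorithm is used when $k<\infty$ and $Q\ge1000d^5$. It first locates $y_*$ in an ellipsoid by means of a few very accurate estimates. It then searches the ellipsoid by means of many coarse ones.

---

### Localization and screening algorithm (ALGO-LS)

---

**Step 0.** Set
$$q=\lfloor Q/3\rfloor,\qquad t=\frac{256d^5}q,\qquad w=\frac t{8d^2},\qquad\zeta=\frac\varepsilon{12d},\qquad\eta=\frac{\zeta^2}{272d^3Lt},$$
and $M=\lceil32d\log(16dQ^{k+1})\rceil$. Let $K=\mathbf T(X)+\eta U$ and $E=LU$.

**Step 1.** Write $E=c+BU$ and form the $2d$ probes $c\pm Be_j/(4d)$. If some probe $p$ is not in $K$, set $a=p-P_K(p)$ and go to Step 3.

**Step 2.** At each probe $p$, estimate $G(p)$ with accuracy $\eta$, and let $a_p$ be the projection of the estimate onto $Y$. If $\|B^*a_p\|\ge8dL\eta$ for some $p$, set $a=a_p$ and go to Step 3. Otherwise go to Step 4.

**Step 3.** Replace $E$ by the ellipsoid $E'$ of Lemma 2.3 and go to Step 1.

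**Step 4.** For $i\in\mathcal S$, let $u_{ij}$ be orthonormal principal directions of the ellipsoid $\pi_i(BU)$, with semiaxes $\ell_{ij}$. Define
$$\Gamma_i=\Big\{\pi_ic+\sum_j\frac{m_j}q\ell_{ij}u_{ij}:\ m_j\in\mathbb Z,\ |m_j|\le q\Big\}.$$
Draw $v_1,\dots,v_M$ independently and uniformly from $\frac w2BU$. Apply Lemma 2.5, with accuracy $\zeta$, to $G_i$ on each grid $\Gamma_i+\pi_iv_l$. Say that $\gamma\in\Gamma_i$ *passes* if $\gamma+\pi_iv_l$ is accepted for every $l$.

**Step 5.** For $z\in E$, let $\gamma_i(z)\in\Gamma_i$ be obtained by rounding each coordinate of $\pi_iz$ to a nearest grid value. Choose $z$ such that $z+wBU\subset K\cap E$ and $\gamma_i(z)$ passes for every $i\in\mathcal S$.

**Step 6.** Draw a new $v$ uniformly from $\frac w2BU$. Return $\hat x\in X$ with $\|\mathbf T\hat x-(z+v)\|\le\eta$.

---

The algorithm stops and returns $0$ if Step 3 is reached more than $I_{\max}:=24d^2\log(L/\eta)$ times, or if Step 5 finds no point. All estimates come from Lemma 2.4, with parameters specified in Claim 5 below.

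**Theorem 3.1.** *There is an absolute constant $c$ such that, for $0<\varepsilon\le\min\{\sigma,\tau R/3\}$,*
$$n(\varepsilon)\le\Lambda^c\Big(\frac\sigma\varepsilon\Big)^2\Big(\frac{\tau R}\varepsilon\Big)^{2k/(k+2)}.\tag{1}$$

*Proof.* Claim 1 covers the cases in which ALGO-LS is not used. The other claims analyze the algorithm.

**Claim 1.** For every $k$, we have $n(\varepsilon)=O(N^3\sigma^2\tau^2R^2/\varepsilon^4)$.

We use minibatch forward–backward–forward directions, as in [10], [11]. Let $x_0=0$ and $\mu=1/(12(N+1)\tau^2)$. Given $x_l$, compute, for each $i\in\mathcal J$,
$$y_i=T_ix_l,\qquad u_i=P_{C_i}\big(y_i-\tfrac12(A_i(y_i)+\xi_i)\big),$$
$$f_i=y_i-u_i-\tfrac12(A_i(y_i)+\xi_i)+\tfrac12(A_i(u_i)+\xi_i').$$
Here $A_i(y_i)+\xi_i$ and $A_i(u_i)+\xi_i'$ are means of $b$ fresh answers if $i\in\mathcal S$, and exact values otherwise. Set $x_{l+1}=x_l-\mu\sum_iT_i^*f_i$, and write $\varrho_i=\|y_i-u_i\|$.

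The monotone operator $\frac12A_i+N_{C_i}$ takes the value $f_i-\frac12\xi_i'$ at $u_i$ and the value $0$ at $T_ix_*$. Therefore
$$\langle f_i-\tfrac12\xi_i',y_i-T_ix_*\rangle\ge\langle f_i-\tfrac12\xi_i',y_i-u_i\rangle\ge\tfrac14\varrho_i^2-\tfrac14\|\xi_i\|^2.$$
Also $\|f_i\|^2\le3(\varrho_i^2+\|\xi_i\|^2+\|\xi_i'\|^2)$. Since $\xi_i'$ has conditional mean zero, we obtain
$$\mathbb E\|x_{l+1}-x_*\|^2\le\mathbb E\|x_l-x_*\|^2-\frac\mu4\sum_i\mathbb E\varrho_i^2+\mu(N+1)\frac{\sigma^2}b.\tag{2}$$

As in Lemma 2.1, $u_i=P_{C_i}(y_i-A_i(y_i)+(y_i-u_i)-\xi_i)$. So the $i$th residual of $x_l$ is at most $2\varrho_i+\|\xi_i\|$, and its square is at most $5(\varrho_i^2+\|\xi_i\|^2)$. Let $\hat x$ be chosen uniformly from $x_0,\dots,x_{m-1}$. Summing (2) gives
$$\mathbb E\operatorname{Res}(\hat x)^2\le(N+1)\big(240\tau^2R^2/m+25\sigma^2/b\big).$$
This is at most $\varepsilon^2/4$ for suitable $m=O(N\tau^2R^2/\varepsilon^2)$ and $b=O(N\sigma^2/\varepsilon^2)$. The method makes at most $2(N+1)mb$ queries, so Markov's inequality proves the claim.

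Claim 1 proves (1) for $k=\infty$. For finite $k$, it suffices to show that $n(\varepsilon)\lesssim(\sigma/\varepsilon)^2Q^k$. Observe that either $Q\le\exp(2)$, or $k+2<\log(L/\varepsilon)$ and hence $d\lesssim1$. If $Q<1000d^5$, then $Q\lesssim1$ in both cases, and Claim 1 gives
$$n(\varepsilon)\lesssim(\sigma/\varepsilon)^2Q^{k+2}\lesssim(\sigma/\varepsilon)^2Q^k.$$

From now on, let $Q\ge1000d^5$. Since also $Q\le L/\varepsilon$, we have
$$d\lesssim1,\qquad2q+1\le Q\le4q,\qquad t\le1,\qquad\eta\le\zeta,\qquad\operatorname{diam}K\le L,\qquad K\subset LU.$$

**Claim 2.** As long as all estimates have the required accuracy, $y_*+\eta U\subset E$, and Step 3 is reached at most $I_{\max}$ times.

The inclusion holds initially. Let $y\in y_*+\eta U\subset K$. If $a$ comes from Step 1, then $\langle a,y-p\rangle\le0$. If $a$ comes from Step 2, we use $\langle G(p),y_*-p\rangle\le0$ and $\|G(p)\|\le L$ to get
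$$\langle a,y-p\rangle\le\langle G(p),y-p\rangle+L\eta\le2L\eta\le\|B^*a\|/(4d).$$
In both cases $\langle a,p-c\rangle\le\|B^*a\|/(4d)$, so $\langle a,y-c\rangle\le\|B^*a\|/(2d)$. By Lemma 2.3, the inclusion is preserved. After $j$ cuts, a comparison of volumes gives $(\eta/L)^d\le\exp(-j/(24d))$, that is, $j\le I_{\max}$.

**Claim 3.** If all estimates in Step 2 have the required accuracy, then on entering Step 4 there is a point $z_*$ such that
$$z_*+wBU\subset K\cap E\qquad\text{and}\qquad\|G\|\le\zeta\ \text{ on }z_*+wBU.\tag{3}$$

Let $\Pi$ be the convex hull of the last probes, and put $\rho=1/(8d^2)$. Then $c+2\rho BU\subset\Pi\subset K\cap E$. For $y\in\Pi$ and each probe $p$, we have $p-y\in2BU$. Monotonicity and the test in Step 2 give
$$\langle G(y),p-y\rangle\le\langle G(p),p-y\rangle\le2\|B^*a_p\|+L\eta\le17dL\eta.$$
The left-hand side is affine in $p$, so it is at most $17dL\eta$ for all $p\in\Pi$.

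Now let $y\in c+\rho BU$. By Claim 2, $y-y_*\in2BU$, so we may take $p=y+\frac\rho2(y-y_*)\in\Pi$. This yields
$$\langle G(y),y-y_*\rangle\le272d^3L\eta=\zeta^2/t.$$
By Lemma 2.2, $\|G\|\le\zeta$ on $y_*+t(c+\rho BU-y_*)$. This set lies in $K\cap E$ by convexity, and it equals $z_*+wBU$ for $z_*=y_*+t(c-y_*)$.

**Claim 4.** The probability that all estimates have the required accuracy and yet $\operatorname{Res}(\hat x)>\varepsilon$ is at most $1/8$.

The definition of $\Gamma_i$ shows that, for every $z\in E$,
$$\pi_iz=\gamma_i(z)+\pi_iu\quad\text{for some }u\in\frac dqBU=\frac w{32d^2}BU,\tag{4}$$
where $u$ depends on $z$ and $i$. Hence $\gamma_i(z_*)+\pi_iv_l\in\pi_i(z_*+wBU)$ for all $i$ and $l$. If the estimates are accurate, then (3) and Lemma 2.5 show that every $\gamma_i(z_*)$ passes. So Step 5 finds a point $z$.

Call $\gamma\in\Gamma_i$ *unreliable* if
$$\mathbb P_v\big(\|G_i(\gamma+\pi_iv)\|>3d\zeta\big)>\frac1{32d},$$
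where $v$ is uniform on $\frac w2BU$. With accurate estimates, a point $\gamma$ can pass only if $\|G_i(\gamma+\pi_iv_l)\|\le3d\zeta$ for all $l$. The grids $\Gamma_i$ have at most $dQ^{k+1}$ points in total. So the probability that this happens for some unreliable point is at most $dQ^{k+1}\exp(-M/(32d))\le1/16$.

Suppose that no $\gamma_i(z)$ is unreliable, and condition on everything before Step 6. The uniform distributions on $U$ and on a translate of $U$ by a vector of length $r\le2$ differ in total variation by at most $dr/2$, because the two balls share a ball of radius $1-r/2$. For $u$ as in (4), we may take $r=1/(16d^2)$ after a linear change of variables. Thus the laws of $v$ and $u+v$ differ by at most $1/(32d)$, and
$$\mathbb P_v\big(\|G_i(\pi_i(z+v))\|>3d\zeta\big)\le\frac1{16d}.$$

Consequently, with conditional probability at least $15/16$, we have $\|G_i(T_i\hat x)\|\le3d\zeta+\eta\le4d\zeta$ for all $i\in\mathcal S$. By Lemma 2.1, the corresponding residuals are at most $12d\zeta=\varepsilon$. The other residuals vanish because $\hat x\in X$.

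**Claim 5.** With $\lesssim(\sigma/\varepsilon)^2Q^k$ queries, all estimates have the required accuracy with probability at least $15/16$.

In Step 2, estimate each component $G_i$ with accuracy $\eta/d$. We have $I_{\max}\lesssim1$ and $M\lesssim1$. Hence Step 2 needs $\lesssim1$ estimates in total, and Step 4 needs $\lesssim Q^k$ by Lemma 2.5. Let $n_0\lesssim Q^k$ be the resulting deterministic bound on the number of estimates.

Until the first inaccurate estimate, $y_*\in E$ and $\operatorname{diam}E\le2^{I_{\max}+1}L$. Every point at which $G_i$ is estimated is then within $b:=2^{I_{\max}+2}dL$ of $T_ix_*$, so $\|G_i\|\le b$ there. Apply Lemma 2.4 with this $b$ and with $\beta=1/(16n_0)$. The probability that a first inaccurate estimate occurs is at most $1/16$, and all logarithms in that lemma are $\lesssim1$.

Since $(L/\varepsilon)^2=Q^{k+2}$, the number of queries is
$$\lesssim\frac{\sigma^2}{\eta^2}+Q^k\frac{\sigma^2}{\zeta^2}\lesssim\frac{\sigma^2}{\varepsilon^2}\Big(\frac{L^2}{\varepsilon^2Q^2}+Q^k\Big)=2\frac{\sigma^2}{\varepsilon^2}Q^k.$$

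By Claims 4 and 5, ALGO-LS fails with probability at most $3/16$. This proves (1). $\square$

We next show that no method has a smaller exponent.

**Theorem 3.2.** *Let $m$ be an integer with $1\le m\le k$. There are constants $\kappa\ge2$ and $\lambda>0$, depending only on $m$, $\mathcal S$ and the transfer operators, such that*
$$n(\varepsilon)\ge\frac1{8(m+1)}\Big(\frac\sigma{\kappa\varepsilon}\Big)^2\Big(\frac{\lambda R}{8\kappa\varepsilon}\Big)^{2m/(m+2)}\qquad\text{for }0<\varepsilon<\frac{\lambda R}{8\kappa}.\tag{5}$$
*If every $T_i$ is the identity, one may take $\kappa=2$ and $\lambda=1$. Moreover, for every $k\ge0$, we have $n(\varepsilon)\ge\sigma^2/(16\varepsilon^2)$ whenever $2\varepsilon<R\max_{i\in\mathcal S}\|T_i\|$.*

*These bounds hold even if $C_i=H_i$ for all $i$, every $A_i$ is the gradient of a convex function, and the noise is additive and Gaussian.*

*Proof.* Take $C_j=H_j$ for all $j$, so that $\operatorname{Res}(x)=\max_j\|A_j(T_jx)\|$. Operators that are not specified below are zero. Choose $i\in\mathcal S$ with $m\le\min\{\operatorname{rank}T_i,\dim H_i-1\}$.

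**Claim 1.** There are an $m$-dimensional subspace $V\subset H_i$, a unit vector $\nu\perp V$, orthogonal projections $A_j$ $(j\ne i)$, and constants $\kappa\ge2$ and $\lambda>0$ with these properties:

- (a) every $\theta\in V$ with $\|\theta\|\le\lambda R$ equals $T_ix$ for some $x$ with $\|x\|\le R$ and $A_j(T_jx)=0$ for all $j\ne i$;
- (b) $\operatorname{Res}(x)\le\varepsilon$ implies $|\langle T_ix,\nu\rangle|\le\kappa\varepsilon$.

If $i\ge1$, choose $V\subset\operatorname{ran}T_i$ and then $\nu\perp V$. Let $A_0$ be the orthogonal projection onto the span of $T_i^*\nu$. Property (a) holds for some $\lambda>0$ because $T_i$ has a bounded right inverse on $V$. Property (b) holds with $\kappa=\max\{2,\tau\}$.

If $i=0$, choose a unit vector $\omega\in H_1$ with $T_1^*\omega\ne0$, and put $\nu=T_1^*\omega/\|T_1^*\omega\|$. Choose $V\perp\nu$, and let $A_1$ be the orthogonal projection onto the span of $\omega$. Then (a) and (b) hold with $\lambda=1$ and $\kappa=\max\{2,1/\|T_1^*\omega\|\}$. This proves the claim.

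Now set
$$h=\kappa\varepsilon,\qquad D=\Big(\frac{\lambda R}{8h}\Big)^{2/(m+2)}>1,\qquad r=\frac{\lambda R}{4D},\qquad a=\frac{2h^2}r=hD^{-m/2}.$$
Then $a\le h\le r$. For $y\in H_i$, write $u=P_V(y)$ and $s=\langle y,\nu\rangle$. Define the reference operator
$$A^{\rm ref}(y)=\psi(s)\nu,\qquad\psi(s)=\min\{\max\{s+2h,0\},h\}.$$

**Claim 2.** For each $\theta\in V$ there is a convex function on $H_i$ whose gradient $A^\theta$ is $1$-Lipschitz, takes values in $W=V\oplus\mathbb R\nu$, vanishes at $\theta$, and satisfies
$$A^\theta(y)=a\frac{u-\theta}{\|u-\theta\|}+\psi(s)\nu\qquad\text{if }\|u-\theta\|>2r,\tag{6}$$
$$\|A^\theta(y)-A^{\rm ref}(y)\|^2\le a^2+h^2\,\mathbf 1_{\{\|u-\theta\|\le2r\}}\qquad\text{for all }y.\tag{7}$$

Consider the convex function
$$\varphi(y)=\max\{a\|u-\theta\|+hs,\ \ a(\|u-\theta\|-r),\ \ 0\},$$
and let $A^\theta$ be the gradient of its Moreau envelope with parameter $1$. This gradient is $1$-Lipschitz, and $A^\theta(y)$ is the unique vector $g$ with $g\in\partial\varphi(y-g)$ (see [16]). Since $\theta$ minimizes $\varphi$, we have $A^\theta(\theta)=0$.

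On the open set where $\|u-\theta\|>r$, the identity $ar=2h^2$ gives
$$\varphi(y)=a(\|u-\theta\|-r)+h\max\{s+2h,0\}.$$
Suppose that $\|u-\theta\|>2r$, and let $g$ be the right-hand side of (6). Since $a\le r$, the point $y-g$ lies in this open set, and the last formula shows that $g\in\partial\varphi(y-g)$. This proves (6). Every subgradient of $\varphi$ has the form $u'+s'\nu$ with $u'\in V$, $\|u'\|\le a$ and $0\le s'\le h$. Together with (6), this proves (7).

**Claim 3.** Inequality (5) holds.

Let $\Theta$ be a maximal subset of $\{\theta\in V:\|\theta\|\le\lambda R\}$ with pairwise distances greater than $4r$. A comparison of volumes gives $|\Theta|\ge(\lambda R/(4r))^m=D^m$, and in particular $|\Theta|\ge2$. By (a), the choice $A_i=A^\theta$ satisfies (C1)–(C4) for each $\theta\in\Theta$. Answer queries to $A_i$ with independent $\mathcal N(0,\frac{\sigma^2}{m+1}I_W)$ noise. All other data and answers are the same for every $\theta$.

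Take a method that succeeds with at most $n$ queries. Let $\mathbb P_\theta$ and $\mathbb P_{\rm ref}$ be the laws of its runs with $A_i=A^\theta$ and $A_i=A^{\rm ref}$. The second run serves only for comparison, so it need not satisfy (C4). The events
$$\mathcal E_\theta=\{\|P_V(T_i\hat x)-\theta\|\le2r\},\qquad\theta\in\Theta,$$
are pairwise disjoint.

Suppose that $\operatorname{Res}(\hat x)\le\varepsilon$ in the instance $\theta$. By (b), $\psi(\langle T_i\hat x,\nu\rangle)=h>\varepsilon$, so (6) forces $\mathcal E_\theta$ to occur. Hence $\mathbb P_\theta(\mathcal E_\theta)\ge3/4$ for every $\theta$. On the other hand, the average of $\mathbb P_{\rm ref}(\mathcal E_\theta)$ over $\Theta$ is at most $1/2$.

For each query, the indicator in (7) is nonzero for at most one $\theta\in\Theta$. Lemma 2.6 and Jensen's inequality therefore give
$$\frac18\le\frac1{|\Theta|}\sum_{\theta\in\Theta}\operatorname{KL}(\mathbb P_{\rm ref}\|\mathbb P_\theta)\le\frac{(m+1)n}{2\sigma^2}\Big(a^2+\frac{h^2}{|\Theta|}\Big)\le\frac{(m+1)nh^2}{\sigma^2D^m}.$$
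This is (5).

It remains to prove the bound $\sigma^2/(16\varepsilon^2)$. Choose $i\in\mathcal S$ and $x$ with $\|x\|\le R$ and $T_ix=2\varepsilon\nu$, where $\|\nu\|=1$. Consider the two operators $A_i(y)=(\langle y,\nu\rangle\pm2\varepsilon)\nu$, with $\mathcal N(0,\sigma^2)$ noise along $\nu$ and all other operators zero. Both instances are admissible, and no point has residual at most $\varepsilon$ in both. Lemma 2.6 gives $1/2\le\sqrt{4n\varepsilon^2/\sigma^2}$, as required. $\square$

Together, the two theorems determine the exponent.

**Theorem 3.3.** *Fix the transfer operators, $\mathcal S$, $R$ and $\sigma$. Under (C1)–(C4) and (O1)–(O2),*
$$\lim_{\varepsilon\to0}\frac{\log n(\varepsilon)}{\log(1/\varepsilon)}=\frac{4(k+1)}{k+2}.$$
*If $k<\infty$, then for small $\varepsilon$ the quantity $n(\varepsilon)\,\varepsilon^{4(k+1)/(k+2)}$ lies between a positive constant and a fixed power of $\log(1/\varepsilon)$.*

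*Proof.* The upper bound is (1). For $k=0$, the lower bound is the estimate $n(\varepsilon)\ge\sigma^2/(16\varepsilon^2)$. For $1\le k<\infty$, take $m=k$ in (5). For $k=\infty$, inequality (5) shows that the lower limit is at least $4(m+1)/(m+2)$ for every $m$. $\square$

**Corollary 3.4.** *Consider pairs of convex functions $f_0,f_1$ on $\mathbb R^d$ that have $1$-Lipschitz gradients, observed as in (O2), and a common minimizer of norm at most $R$. Let $0<\varepsilon\le\min\{\sigma,R/17\}$. The worst-case number of queries needed to find, with probability at least $3/4$, a point at which both gradients have norm at most $\varepsilon$ is*
$$\Big(\frac\sigma\varepsilon\Big)^2\Big(\frac R\varepsilon\Big)^{2(d-1)/(d+1)},$$
*up to a power of $\log(R/\varepsilon)$ that does not depend on $d$.*

*Proof.* Here $N=1$, $T_0=T_1=I$ and $k=d-1$. The upper bound is (1). For $d=1$, use the bound $\sigma^2/(16\varepsilon^2)$ of Theorem 3.2. For $d\ge2$, use (5) with $\kappa=2$, $\lambda=1$ and $m=\min\{d-1,\lceil\log(R/\varepsilon)\rceil\}$. If $m<d-1$, then $(R/\varepsilon)^{2m/(m+2)}\ge\exp(-4)(R/\varepsilon)^2$, which suffices. $\square$

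**Remark 3.5.** The instances in Theorem 3.2 are split common minimum point problems. Their operators are $1$-inverse strongly monotone, so they belong to the class studied in [4]. They are also split common fixed point problems for the nonexpansive mappings $I-A_i$. Conversely, each nonexpansive $B_i:H_i\to H_i$ gives an operator $(I-B_i)/2$ satisfying (C2). Hence the exponent in Theorem 3.3 is the same for smooth convex minimization, inverse strongly monotone operators, nonexpansive mappings and monotone Lipschitz operators.

**Remark 3.6.** The SFP with multiple output sets and noisy projections is easier. Let the spaces be finite-dimensional, let $C_i=H_i$, and let $A_i=I-P_{Z_i}$ for unknown closed convex sets $Z_i$. The augmented Lagrangian
$$\mathcal L(x,u)=\frac12\sum_{i\in\mathcal J}\big(\operatorname{dist}^2(T_ix+u_i,Z_i)-\|u_i\|^2\big)$$
is convex–concave, has a Lipschitz gradient, and has the saddle point $(x_*,0)$. One query per noisy operator gives an unbiased estimate of $\nabla\mathcal L$ with bounded variance. Moreover,
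$$\|\nabla_{u_i}\mathcal L(x,u)\|=\|T_ix-P_{Z_i}(T_ix+u_i)\|\ge\operatorname{dist}(T_ix,Z_i).$$
For such functions and estimates, the method of [7] achieves $\mathbb E\|\nabla\mathcal L\|\le\varepsilon/4$ with $O(\varepsilon^{-2})$ queries, up to logarithmic factors. So the exponent of this subclass is at most $2$, whatever the value of $k$.

## 4. Conclusion

We have determined the optimal query exponent for consistent split variational inequalities with monotone Lipschitz operators, known linear data and fresh noise of bounded variance. It equals $4(k+1)/(k+2)$. Thus it depends only on the ranks of the noisy channels and on whether they are surjective. The exponent $2$ is attained exactly when every noisy operator acts on a one-dimensional space.

Our results concern residuals and count only noisy evaluations. ALGO-LS uses the transfer operators explicitly, and we make no claim about its arithmetic cost. The exact logarithmic factors, the optimal dependence on $N$, and the exponent for operators with higher-order smoothness remain open.
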